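\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_2(\R^d)}
\newcommand{\Ck}{\mathcal{C}_k(\varepsilon)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Meff}{M^{\mathrm{eff}}_{H,k}}

\title{A Short Proof of the Temporal--Spatial Minimax Lower Bound in Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Kim (2026) proved a minimax lower bound for forecasting a curve in $(\PP,W_2)$ from sampled
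snapshots, when the $k$-th covariant derivative of the velocity is bounded. With $M$ samples on a
dense time grid, the bound has exponent $\gamma_d(k+1)/(k+1+\gamma_d)$, where
$\gamma_d=\min(1/d,1/2)$. We give an elementary proof of the full theorem, for every dimension,
every $k$ and every observation design. The existing arguments first control the $W_2$ distance
between all pairs of hypotheses. We remove this step by \emph{testing each perturbation against its
own potential}. One Taylor inequality shows that the loss of any forecast dominates a sum of scalar
losses, one for each spatial cell, and the variance of one likelihood ratio bounds each of them from
below. The constant in front of the bound is independent of $k$, and the bound holds for the smaller
loss $W_1$.
\end{abstract}

\section{Introduction}

Repeated surveys and destructive measurements of cells record a changing population through fresh
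samples at each date. To predict its distribution $\mu_{t_n+h}$ at a time $h$ after the last date,
one pools recent samples and extrapolates. Kim~\cite{kim} established a limit on all such
procedures when the velocity of $t\mapsto\mu_t$ satisfies $\|\nabla_t^kv_t\|\le\varepsilon$. The
proof passes through a negative Sobolev norm, a linearized continuity equation, a binary code and
Fano's inequality. We ask: \emph{how much of this does the theorem need?}

\paragraph{Where the difficulty lies.} The hard instances move the uniform law by small gradient
bumps, one in each cell of a grid. It is easy to see that they are smooth in time and hard to tell
apart. The work goes into showing that they are far apart in $W_2$, because this requires a bound on
every coupling. In~\cite{kim} that is the longest part of the proof of the lower bound. A later
version~\cite{kim2} has a shorter argument for a related model, which still rests on an exact
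formula for the $W_2$ distance between any two instances.

\paragraph{Contributions.} We prove the main result of~\cite{kim}, Theorem~5 there, as
Theorem~\ref{thm:main} below. No lemma of that paper and no external theorem on optimal transport or
minimax estimation is used. Table~\ref{tab:compare} compares the arguments.
\begin{itemize}
\item \textbf{No distances between hypotheses.} A Taylor inequality replaces both the separation
lemma of~\cite{kim} and the exact formula of~\cite{kim2}. It applies directly to an arbitrary
forecast, so we also need no packing and no rounding to a nearest hypothesis.
\item \textbf{One computation for all dimensions.} The same variance bound gives the exponents $1/d$
and $1/2$, with the design-weighted sample size.
\item \textbf{One curve for both terms.} A truncated power that starts at $t_n-H$ and runs until
$t_n+h$ gives the statistical term. At $H=0$ it gives the extrapolation term on a bounded domain.
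\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{p{1.9cm}p{4.2cm}p{4.1cm}p{3.9cm}}
\hline
 & Original proof \cite{kim} & Later version \cite[\S4.2]{kim2} & This paper\\
\hline
Range & all $d$, $k$ and designs & $d\ge3$, bounded acceleration, equal spacing & all $d$, $k$ and designs\\[3pt]
Geometric step & $W_2$--$\dot H^{-1}$ comparison, linearization, two remainders & exact $W_2$ distance for every pair of hypotheses & one Taylor inequality\\[3pt]
Statistical step & Varshamov--Gilbert, Kullback--Leibler bound, Fano & sign flips in empty cells & variance of one likelihood ratio\\
\hline
\end{tabular}
\caption{What each argument uses. In the range of~\cite{kim2}, our statistical step can also be
replaced by the empty-cell observation, with no need for the exact distance formula
(Remark~\ref{rem:empty}).}
\label{tab:compare}
\end{table}

\paragraph{Technique.} A small step along $\nabla\phi$ raises $\phi$:
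\[
  \phi\big(x+a\nabla\phi(x)\big)\ \ge\ \phi(x)+\tfrac a2|\nabla\phi(x)|^2 .
\]
Hence the number $\int\phi\,d\mu$ records whether the bump $\phi$ was applied to $\mu$. Signed sums
of disjointly supported $1$-Lipschitz bumps are $1$-Lipschitz, so the Wasserstein loss is at least
the sum of the errors in these numbers. Each number poses a two-point problem.

\paragraph{Scope and outline.} Section~\ref{sec:setup} fixes the model and Section~\ref{sec:main}
states the results. Appendix~\ref{app:proofs} contains the short verifications, and
Appendix~\ref{app:reduction} the main argument. We treat only the lower bound.

\section{Related work}

\paragraph{Forecasting in Wasserstein space.} The model, the theorem and the idea of running a grid
of gradient bumps along a time profile are from~\cite{kim}. Separation is proved there with Peyre's
comparison of $W_2$ and $\dot H^{-1}$~\cite{peyre}. The closest argument to ours is in~\cite[\S4.2]{kim2}.
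It flips the signs of all cells that contain no sample, and measures the effect with the exact
distance formula~\cite[Eq.~(5)]{kim2}. Counting empty cells yields the exponent $1/d$, which falls
short of the theorem when $d=1$.

\paragraph{Hypercube lower bounds.} Grids of gradient bumps were used by H\"utter and
Rigollet~\cite{hr} for estimating transport maps. Averaging two-point bounds over a hypercube is
Assouad's method~\cite{assouad,tsybakov}. Niles-Weed and Berthet~\cite{nwb} apply it to the $W_1$
loss, with additive perturbations of a density and localized Lipschitz test functions. We borrow that
scheme and apply it to pushforwards. Hypercubes localized in time appear in Mazzetto and
Upfal~\cite{mu} for drifting densities, and in Yi, Balakrishnan and Mena~\cite{ybm} for velocity
fields.

\paragraph{Calculus along gradient steps.} The inequality above is the descent lemma of smooth
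optimization~\cite{nesterov}, with the sign reversed. Bounding a small displacement from below by a
Lipschitz test is also familiar. It can miss the sharp $W_2$ constant (see, for example,~\cite{fgr}),
which does no harm here. Covariant derivatives are those of Ambrosio and Gigli~\cite{ag,gigli}. These
tools are all standard, and our contribution is to combine them so that the separation step
disappears.

\section{Setup}\label{sec:setup}

Fix integers $d,N\ge1$ and $k\ge0$, numbers $\varepsilon,h>0$, and times $0\le t_1<\dots<t_n$. Put
$L=t_n-t_1$, $M=Nn$ and $\gamma_d=\min(1/d,1/2)$. An unknown curve $(\mu_t)_{0\le t\le t_n+h}$ in
$\PP$ generates independent observations $X_{il}\sim\mu_{t_i}$, for $i\le n$ and $l\le N$. A
\emph{forecaster} is a measurable function $\hat\nu$ of the observations with values in $\PP$. We
write $\lambda$ for the uniform law on $\Omega=[0,1]^d$, and $\|\nabla^2\rho\|_\infty$ for the
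supremum of the operator norm of the Hessian of $\rho$.

The tangent space at $\mu$ is the closure of $\{\nabla\psi:\psi\in C_c^\infty(\R^d)\}$ in $L^2(\mu)$,
and $\Pi_\mu$ is the orthogonal projection onto it. The \emph{velocity} of an absolutely continuous
curve is the tangent field $v_t$ that solves $\partial_t\mu_t+\nabla\cdot(\mu_tv_t)=0$. All our
curves have uniformly Lipschitz velocities, and hence flow maps $T_t$. For such curves, the
\emph{covariant derivative} of a tangent field $\xi_t$ is defined~\cite{ag,gigli} by
\begin{equation}\label{eq:cov}
  \nabla_t\xi_t=\Pi_{\mu_t}\Big[\Big(\tfrac{d}{dt}(\xi_t\circ T_t)\Big)\circ T_t^{-1}\Big],
\end{equation}
whenever $t\mapsto\xi_t\circ T_t$ is absolutely continuous in $L^2(\mu_0)$.

\begin{definition}[Smoothness class and risk]
The class $\Ck$ consists of the absolutely continuous curves for which $\nabla_t^kv_t$ exists and
$\|\nabla_t^kv_t\|_{L^2(\mu_t)}\le\varepsilon$ for almost every $t$. For $\F\subseteq\PP$, set
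\[
  \Risk(\F)=\inf_{\hat\nu}\ \sup_{\mu_\bullet\in\Ck,\ \mu_t\in\F\text{ for all }t}\
  \E\,W_2(\hat\nu,\mu_{t_n+h}).
\]
\end{definition}

\paragraph{Two facts from calculus.} The first describes a small gradient step. The second splits
the loss.

\begin{lemma}[Small gradient steps]\label{lem:step}
Let $\rho\in C_c^\infty((0,1)^d)$ satisfy $\|\nabla^2\rho\|_\infty\le b\le1/(2d)$. Then
$T=\id+\nabla\rho$ is a diffeomorphism of $\R^d$, and it maps every set containing
$\operatorname{supp}\rho$ onto itself. The density $p$ of $T_\#\lambda$ satisfies $|p-1|\le2db$ on
$\Omega$, and $p=1$ on $\Omega\setminus\operatorname{supp}\rho$.
\end{lemma}

\begin{lemma}[Disjoint test functions]\label{lem:test}
Let $\phi_1,\dots,\phi_J\in C^1(\R^d)$ have disjoint supports and $|\nabla\phi_j|\le1$. Then
\[
  W_2(\alpha,\beta)\ \ge\ W_1(\alpha,\beta)\ \ge\ \sum_j\Big|\int\phi_j\,d(\alpha-\beta)\Big|
  \qquad(\alpha,\beta\in\PP).
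\]
\end{lemma}

\section{The unified lower bound}\label{sec:main}

\begin{definition}[Rich family]\label{def:rich}
Let $0<r\le1/(4d)$. A family $\F\subseteq\PP$ is \emph{$r$-rich} if it contains
$(\id+\nabla\rho)_\#\lambda$ for every $\rho\in C_c^\infty((0,1)^d)$ with
$\|\nabla^2\rho\|_\infty\le r$.
\end{definition}

\noindent This is the local transport-richness required of a regular class in~\cite[Definition~2]{kim},
with smallness measured by the Hessian as in~\cite[Proposition~2]{kim}. Every regular class is
therefore $r$-rich for some $r$. We use none of its other properties.

Call $\theta:[0,t_n+h]\to[0,1]$ a \emph{profile} if $\theta(0)=0$, $\theta(t_n+h)=1$, and
$\theta\in C^k$ with $\theta^{(k)}$ Lipschitz. The next lemma is an explicit form of the
reparametrization identity in~\cite[Lemma~5]{kim}.

\begin{lemma}[Smoothness along a profile]\label{lem:profile}
For $\rho$ as in Lemma~\ref{lem:step} and any profile $\theta$, the curve
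$\mu_t=(\id+\theta(t)\nabla\rho)_\#\lambda$ satisfies
$\|\nabla_t^kv_t\|_{L^2(\mu_t)}=|\theta^{(k+1)}(t)|\,\|\nabla\rho\|_{L^2(\lambda)}$ for almost every $t$.
\end{lemma}

\begin{proposition}[A lower bound for each profile]\label{prop:main}
There is $\kappa\in(0,1]$, depending only on $d$, such that for every $r$-rich family $\F$ and every
profile $\theta$,
\[
  \Risk(\F)\ \ge\ \frac{\kappa r}{16}\,
  \min\Big\{\frac{\varepsilon}{\|\theta^{(k+1)}\|_\infty},\ S^{-\gamma_d}\Big\},
  \qquad S=\max\Big\{1,\ N\sum_{i=1}^n\theta(t_i)^2\Big\}.
\]
\end{proposition}

\noindent To state the theorem, recall the smoothstep and the effective sample size of~\cite{kim}:
\[
  q_k(s)=\frac{\int_0^su^k(1-u)^k\,du}{\int_0^1u^k(1-u)^k\,du},\qquad
  \Meff=N\sum_{i:\,t_i\ge t_n-H}q_k\Big(\frac{t_i-t_n+H}{H}\Big)^2 .
\]

\begin{theorem}[Unified lower bound; {\cite[Theorem~5]{kim}}]\label{thm:main}
Let $\F$ be $r$-rich and put $c=\kappa r/16$. For every $d\ge1$, every $k\ge0$ and every design,
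\[
  \Risk(\F)\ \ge\ c\,\max\bigg\{\min\Big(1,\frac{\varepsilon h^{k+1}}{(k+1)!}\Big),\
  \sup_{0<H\le L}\min\Big(\frac{\varepsilon H^{k+1}}{(k+1)!},\ (\Meff)^{-\gamma_d}\Big)\bigg\}.
\]
If $\F$ also contains the translates of $\lambda$, then in addition
$\Risk(\F)\ge\varepsilon h^{k+1}/(k+1)!$, so the truncation at $1$ can be dropped.
\end{theorem}

\noindent Taking $\F=\PP$ gives the inequality displayed in~\cite{kim}, where the supremum is over
$\Ck$ and the first term comes from translations. If the curves must stay on $\Omega$, a truncation
is unavoidable, since the forecast $\lambda$ then has loss at most $\sqrt d$.

\begin{corollary}[Dense designs]\label{cor:dense}
Suppose the times have constant spacing $\Delta$, and that
$H_\#=((L/M)^{\gamma_d}/\varepsilon)^{1/(k+1+\gamma_d)}$ lies in $[\Delta,L]$. Then
\[
  \Risk(\F)\ \ge\ \frac{c}{2\,(k+1)!}\;
  \varepsilon^{\frac{\gamma_d}{k+1+\gamma_d}}\Big(\frac LM\Big)^{\frac{\gamma_d(k+1)}{k+1+\gamma_d}} .
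\]
\end{corollary}

\section{Discussion}

The proof uses one scalar statistic per cell, and no optimal coupling is ever identified. The
following remarks refer to the notation of Appendix~\ref{app:reduction}.

\begin{remark}[Empty cells]\label{rem:empty}
The observation of~\cite{kim2} fits into Step~2 as follows. Let $K\ge1$ count the samples taken at
times with $\theta(t_i)>0$. If none of them falls in $Q_j$, then $\Lambda=1$. Hence
$\E_0\min(1,\Lambda)\ge1-Km^{-d}\ge\frac12$ for $m=\lceil(2K)^{1/d}\rceil$. Steps~1 and~3 then give
the risk bound $\kappa a/8$ with $a=\min\{\varepsilon/\|\theta^{(k+1)}\|_\infty,\,r/m\}$. So the exact
distance formula can be removed from that argument as well.
\end{remark}

\begin{remark}[Other smoothsteps and longer time intervals]
Let $q:[0,1]\to[0,1]$ be $C^{k+1}$, with $q(0)=0$, $q(1)=1$ and derivatives of orders $1,\dots,k$
vanishing at both ends. Extend it by constants. Proposition~\ref{prop:main}, applied to
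$q((t-t_n)/h)$ and $q((t-t_n+H)/H)$, gives the two terms of Theorem~\ref{thm:main} with $q$ in place
of $q_k$ and $\|q^{(k+1)}\|_\infty$ in place of $(k+1)!$. These curves are at rest after $t_n+h$, so
they remain admissible if the constraints are imposed for all future times.
\end{remark}

\begin{remark}[Weaker losses]
The loss enters only through Lemma~\ref{lem:test}. All the bounds therefore hold for $W_1$, and hence
for every $W_p$ with $p\ge1$.
\end{remark}

\paragraph{Limitations.} As in~\cite{kim}, no logarithmic factor is obtained at $d=2$. The argument
says nothing about the matching upper bound conjectured there for $k\ge1$.

\appendix

\section{Proofs}\label{app:proofs}

Proposition~\ref{prop:main} is proved in Appendix~\ref{app:reduction}, using only
Lemmas~\ref{lem:step}--\ref{lem:profile}.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The map $\nabla\rho$ is a contraction, so $T$ is a bijection with invertible differential. A bijection
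that fixes every point outside a set maps that set onto itself. For $x\in\Omega$ we have
$p(Tx)=1/\det(I+\nabla^2\rho(x))$. This equals $1$ off $\operatorname{supp}\rho$, and it always lies
in $[(1+b)^{-d},(1-b)^{-d}]\subseteq[1-db,\,1+2db]$, by Bernoulli's inequality and $db\le\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For suitable signs, the sum equals $\int f\,d(\alpha-\beta)$ with $f=\sum_j\pm\phi_j$, and
$|\nabla f|\le1$. Every coupling $(X,X')$ of $\alpha$ and $\beta$ satisfies
$\E[f(X)-f(X')]\le\E|X-X'|\le(\E|X-X'|^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Put $T_t=\id+\theta(t)\nabla\rho$ and $u_t=\nabla\rho\circ T_t^{-1}$, which is $1$-Lipschitz. Define
the Hopf--Lax potential $\psi_t\in C_c^\infty(\R^d)$ by
$\psi_t\circ T_t=\rho+\frac12\theta(t)|\nabla\rho|^2$. Since $DT_t$ is symmetric, differentiating in
$x$ gives $DT_t\,(\nabla\psi_t\circ T_t)=DT_t\,\nabla\rho$. Thus $u_t=\nabla\psi_t$ is tangent. As
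$\partial_tT_t=\theta'(t)\,u_t\circ T_t$, the velocity is $v_t=\theta'(t)u_t$ and its flow is $T_t$.
The field $u_t\circ T_t=\nabla\rho$ does not depend on $t$, so \eqref{eq:cov} gives
$\nabla_t(\alpha u_t)=\alpha'u_t$ for every Lipschitz function $\alpha(t)$. Hence
$\nabla_t^kv_t=\theta^{(k+1)}(t)u_t$, and $\|u_t\|_{L^2(\mu_t)}=\|\nabla\rho\|_{L^2(\lambda)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le H\le L$, apply Proposition~\ref{prop:main} to
\[
  \theta(t)=\Big(\frac{(t-t_n+H)_+}{h+H}\Big)^{k+1},\qquad\text{for which}\quad
  \frac{\varepsilon}{\|\theta^{(k+1)}\|_\infty}=\frac{\varepsilon(h+H)^{k+1}}{(k+1)!}.
\]
At $H=0$ we have $S=1$, which gives the first term. For $H>0$, the substitution $u=sw$ shows that
\[
  q_k(s)=s^{k+1}\,\frac{\int_0^1w^k(1-sw)^k\,dw}{\int_0^1w^k(1-w)^k\,dw}\ \ge\ s^{k+1}
  \qquad(0\le s\le1).
\]
Therefore $N\sum_i\theta(t_i)^2\le\Meff$. The last snapshot alone gives $\Meff\ge N\ge1$, so
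$S\le\Meff$. This gives the second term.

For the final assertion we repeat the two-point argument of~\cite[Theorem~1]{kim}. Translate
$\lambda$ by $\pm z(t)e_1$, where $z(t)=\varepsilon(t-t_n)_+^{k+1}/(k+1)!$. Constant fields are
tangent, so \eqref{eq:cov} gives $\nabla_t^kv_t=\pm z^{(k+1)}(t)e_1$, and both curves lie in $\Ck$.
Their data have the same law. By Lemma~\ref{lem:test} with the single function $x_1$, the two losses
of any forecast add up to at least $2z(t_n+h)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
For $H\ge\Delta$ the window contains at most $1+H/\Delta\le2nH/L$ snapshots, so $\Meff\le2MH/L$. Take
$H=H_\#$ in Theorem~\ref{thm:main} and use $(MH_\#/L)^{-\gamma_d}=\varepsilon H_\#^{k+1}$.
\end{proof}

\section{The reduction to a single cell: proof of Proposition~\ref{prop:main}}\label{app:reduction}

\paragraph{Hypotheses.} Fix a nonzero $\Phi\in C_c^\infty((0,1)^d)$ with $|\nabla\Phi|\le1$ and
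$\|\nabla^2\Phi\|_\infty\le1$, and let $\kappa=\int|\nabla\Phi|^2\,dx$. Set
\[
  a=\frac r2\min\Big\{\frac{\varepsilon}{\|\theta^{(k+1)}\|_\infty},\ S^{-\gamma_d}\Big\},\qquad
  m=\begin{cases}1,&d\le2,\\ \lceil S^{1/d}\rceil,&d\ge3.\end{cases}
\]
For $d\le2$ we have $a\le rS^{-1/2}$, and for $d\ge3$ we have $S^{1/d}\le m\le2S^{1/d}$. In both cases
\begin{equation}\label{eq:budget}
  am\le r,\qquad S\,(am)^2m^{-d}\le r^2 .
\end{equation}
For $j\in\{0,\dots,m-1\}^d$, the bump $\phi_j(x)=m^{-1}\Phi(mx-j)$ is supported in the cell
$Q_j=(j+(0,1)^d)/m$. It satisfies $|\nabla\phi_j|\le1$ and $\|\nabla^2\phi_j\|_\infty\le m$. Given
one bit $\omega_j\in\{0,1\}$ for each cell, define
\[
  \mu_t^\omega=\Big(\id+a\,\theta(t)\sum_j\omega_j\nabla\phi_j\Big)_{\#}\lambda .
\]
These measures lie in $\F$ because $am\le r$. The curves lie in $\Ck$ by Lemma~\ref{lem:profile},
because $a\|\theta^{(k+1)}\|_\infty\le\varepsilon$. By Lemma~\ref{lem:step} each cell is mapped onto
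itself. So on $Q_j$ the measure $\mu_t^\omega$ agrees with $\lambda$ if $\omega_j=0$, and with
$(\id+a\theta(t)\nabla\phi_j)_\#\lambda$ if $\omega_j=1$.

\paragraph{Step 1: the loss is a sum over cells.} Since $\theta(t_n+h)=1$, we have
$\int\phi_j\,d(\mu^\omega_{t_n+h}-\lambda)=g\,\omega_j$, where
\[
  g=\int\big[\phi_j(x+a\nabla\phi_j(x))-\phi_j(x)\big]\,dx
  \ \ge\ \Big(a-\frac{a^2m}{2}\Big)\int|\nabla\phi_j|^2\,dx\ \ge\ \frac{\kappa a}{2m^d}
\]
by Taylor's formula and $am\le1$. The bumps are translates of each other, so $g$ does not depend on
$j$. For any forecaster put $Y_j=g^{-1}\int\phi_j\,d(\hat\nu-\lambda)$. Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:split}
  W_2(\hat\nu,\mu^\omega_{t_n+h})\ \ge\ g\sum_j|Y_j-\omega_j| .
\end{equation}

\paragraph{Step 2: no bit can be estimated well.} Fix $j$ and all the other bits. Write $\E_0$ and
$\E_1$ for expectation when $\omega_j=0$ and $\omega_j=1$. The likelihood ratio of the second law to
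the first is $\Lambda=\prod_{i,l}p_i(X_{il})$, where $p_i$ is the density of
$(\id+a\theta(t_i)\nabla\phi_j)_\#\lambda$. By Lemma~\ref{lem:step}, $p_i=1$ on $\Omega\setminus Q_j$
and $|p_i-1|\le2d\,am\,\theta(t_i)$ on $Q_j$. When $\omega_j=0$, the factors of $\Lambda$ are
therefore independent, with mean $1$ and variance at most $(2d\,am\,\theta(t_i))^2m^{-d}$. By
\eqref{eq:budget} and $r\le1/(4d)$,
\[
  \E_0\Lambda^2\ \le\ \exp\big(4d^2S(am)^2m^{-d}\big)\ \le\ e^{1/4}\ <\ 2 .
\]
Hence $\E_0|\Lambda-1|\le(\E_0\Lambda^2-1)^{1/2}\le1$. Since $|Y_j|+|Y_j-1|\ge1$,
\begin{equation}\label{eq:bit}
  \E_0|Y_j|+\E_1|Y_j-1|\ \ge\ \E_0\min(1,\Lambda)\ =\ 1-\tfrac12\,\E_0|\Lambda-1|\ \ge\ \tfrac12 .
\end{equation}

\paragraph{Step 3: averaging.} Draw the bits independently and uniformly. By \eqref{eq:bit}, each of
the $m^d$ summands in \eqref{eq:split} has expectation at least $\frac14$. So some $\omega$ satisfies
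\[
  \E\,W_2(\hat\nu,\mu^\omega_{t_n+h})\ \ge\ \frac{g\,m^d}{4}\ \ge\ \frac{\kappa a}{8},
\]
which is the bound in Proposition~\ref{prop:main}. \qed

\begin{thebibliography}{99}\small

\bibitem{ag} L.~Ambrosio and N.~Gigli. Construction of the parallel transport in the Wasserstein
space. \emph{Methods Appl. Anal.} 15 (2008), 1--30.

\bibitem{assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I
Math.} 296 (1983), 1021--1024.

\bibitem{fgr} D.~Finamore, A.~M.~de S\'a Gomes and C.~S.~Rodrigues. Pushforward dynamics on
Wasserstein spaces and measure rigidity. arXiv:2609.00451, 2026.

\bibitem{gigli} N.~Gigli. Second order analysis on $(\mathcal P_2(M),W_2)$. \emph{Mem. Amer. Math.
Soc.} 216 (2012), no.~1018.

\bibitem{hr} J.-C.~H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps.
\emph{Ann. Statist.} 49 (2021), 1166--1194.

\bibitem{kim} M.~Kim. A temporal--spatial minimax rate for smoothly-varying distributions in
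Wasserstein space. arXiv:2606.07325, version of June 2026.

\bibitem{kim2} M.~Kim. Predicting future distributions by time-weighted matching. Later version of
arXiv:2606.07325, 2026.

\bibitem{mu} A.~Mazzetto and E.~Upfal. Nonparametric density estimation under distribution drift.
\emph{Proc. ICML}, PMLR 202 (2023), 24251--24270.

\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{nwb} J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein
distance. \emph{Ann. Statist.} 50 (2022), 1519--1540.

\bibitem{peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization
of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24 (2018), 1489--1501.

\bibitem{tsybakov} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{ybm} S.~Yi, S.~Balakrishnan and G.~Mena. Minimax estimation of velocity fields from
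snapshots and trajectories. arXiv:2612.36014, 2026.

\end{thebibliography}

\end{document}
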